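# STAGGERED PENALTY UPDATES IN AUGMENTED LAGRANGIAN METHODS: WHEN DO THE MULTIPLIERS CONVERGE IN HILBERT SPACE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of multipliers with one penalty parameter per constraint, as used in the ALESQP algorithm, on convex problems with Hilbert space valued constraints that admit a Lagrange multiplier. We ask how independently the penalties may be increased without losing convergence of the multiplier estimates.

We give the exact answer for exact subproblem solves and prescribed nondecreasing penalties, at least one of which grows geometrically. The estimates converge weakly on every such problem if and only if the logarithm of each penalty ratio is the sum of a square-summable sequence and a sequence of bounded variation. Otherwise they are unbounded on some problem, and they obey no dimension-independent bound on finite-dimensional problems. In particular, increases by a common fixed factor must eventually be simultaneous. Without the growth assumption, we prove that a weighted version of the condition is sufficient.

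We also show that ALESQP, with its published update parameters and large initial penalties, can produce unbounded multipliers once its synchronization safeguard is removed, although the penalty ratio takes only the values 1 and 5.

**Key words.** augmented Lagrangian; multiple penalty parameters; dual convergence; variable metric proximal point method; bounded variation

**AMS subject classifications.** 49M37, 90C25, 90C48, 65K05

## 1. Introduction

In this paper, we analyze the multiplier estimates that an augmented Lagrangian method produces for convex problems of the form

$$\min_{x\in X} f(x)\quad\text{subject to}\quad T_ix\in C_i,\quad i=1,\dots,m, \tag{1.1}$$

when the $i$-th constraint has its own penalty parameter $r_i^{(k)}$ at iteration $k$. Each $C_i$ is a closed convex subset of a Hilbert space $Z_i$.

Our motivation is the ALESQP method of Antil, Kouri and Ridzal [1], which raises each penalty according to the infeasibility of the corresponding constraint. This freedom is temporary. After $K_0$ iterations, a safeguard makes all further increases simultaneous. The safeguard is introduced for the sake of feasibility, and it is reported to be typically inactive [1, Rem. 4.1]. Convergence of the multipliers is proved when the penalties stay bounded or the multiplier updates stop [1, Th. 5.4]. We ask what becomes of the multipliers when the penalties keep growing and are never synchronized. For instance, is it harmless to multiply two penalties by five in turn, so that their ratio stays bounded?

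We show that it is not, and we determine how much desynchronization is admissible. For prescribed nondecreasing penalties, one of which grows geometrically, the exact method yields convergent multipliers on every convex problem that has a multiplier if and only if

$$\big\{\log\big(r_i^{(k)}/r_j^{(k)}\big)\big\}_k\in\ell^2+BV\qquad\text{for all } i,j. \tag{1.2}$$

Here $BV$ denotes the sequences of bounded variation.

Individual penalties go back to Powell [12] and are used in current solvers such as QPALM [9]. For a single penalty, Rockafellar identified the multiplier update with a proximal point step on the dual problem [13], which gives weak convergence whenever a multiplier exists [14]. With several penalties the step is taken in a variable metric. The standard convergence conditions, due to Parente, Lotito and Solodov [11] and Combettes and Vũ [4], ask for summable changes of the metric. In our setting they require the sequences in (1.2) to lie in $BV$. A deviation of the metric can also be read as a relative error in the proximal step. Han and He [8] showed that square-summable relative errors are harmless, which explains the $\ell^2$ term in (1.2). Gárciga Otero, Iusem and Svaiter [6] showed that a constant relative error can destroy convergence even for minimization problems.

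Our results differ from this work in three ways. First, we prove necessity for every schedule of the above class. The counterexample cannot choose its errors, because each step is exact and its metric is prescribed. Second, our sufficient condition for general growth is weaker than square summability. When the penalties are of constant magnitude, it admits oscillations of the log-ratios of size $1/\log k$. Third, we realize the divergence with the adaptive rule of ALESQP itself. Two of our tools have known antecedents. The Lyapunov function in Section 5.1 is Güler's [7]. The use of a curve that keeps turning into new dimensions, with almost no loss of norm, follows the counterexamples of Baillon [2], Güler [7] and Hundal [10].

Sections 2 and 3 fix the notation and the assumptions. Section 4 states the method and its dual form. Section 5 proves the sufficient condition, constructs the divergent examples and combines them into the characterization. Section 6 applies the construction to ALESQP.

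## 2. Notation

For a closed convex subset $C$ of a Hilbert space, $\mathbf P_C$, $d_C$ and $N_C$ denote the projection, the distance function and the normal cone. For a self-adjoint positive operator $M$ we write $(y,z)_M=(My,z)$ and $\|y\|_M^2=(y,y)_M$. The order on self-adjoint operators is $\preceq$, and the Euclidean norm on $\mathbb R^2$ is $|\cdot|$. For a convex function $\Phi$, the relation $s\in\partial_\varepsilon\Phi(y)$ means that $\Phi(y)$ is finite and $\Phi(z)\ge\Phi(y)+(s,z-y)-\varepsilon$ for all $z$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants.

A real sequence $\{b_k\}$ belongs to $BV$ if $\sum_k|b_{k+1}-b_k|<\infty$. Every sequence in $\ell^2+BV$ converges and has square-summable increments. The class $\ell^2+BV$ is stable under Lipschitz maps $F:\mathbb R\to\mathbb R$, because $F(b_k+e_k)=F(b_k)+O(|e_k|)$.

## 3. Problem Formulation and Assumptions

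Let $X$ be a real Banach space, let $Z_1,\dots,Z_m$ be real Hilbert spaces, and set $Z=Z_1\times\dots\times Z_m$. The dual of (1.1) is the minimization over $Z$ of

$$\Phi(\lambda):=\sup\Big\{-f(x)+\sum_{i=1}^m(\lambda_i,c_i-T_ix)\ \Big|\ x\in\operatorname{dom}f,\ c_i\in C_i\Big\}.$$

This function is convex and lower semicontinuous. We denote by $S$ the set of points where $\Phi$ attains a finite minimum, and we call its elements *multipliers*.

*Assumption 3.1 (Problem Data).*

- (C1) The function $f:X\to(-\infty,\infty]$ is proper and convex, the operators $T_i:X\to Z_i$ are bounded and linear, and the sets $C_i$ are nonempty, closed and convex.
- (C2) The set $S$ is nonempty.

We call a problem *admissible* if it satisfies (C1) and (C2). The formulation in [1] has $T_1=\dots=T_m$ and an unpenalized constraint $g(x)=0$. When $g$ is affine, that constraint can be absorbed into $f$ as an indicator function.

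We denote the accumulated penalties by $\Sigma_i^{(k)}:=r_i^{(1)}+\dots+r_i^{(k)}$. The following conditions are in force only where we say so.

*Assumption 3.2 (Penalty Parameters).*

- (P1) Each sequence $\{r_i^{(k)}\}_k$ is positive and nondecreasing.
- (P2) For at least one index $i$, we have $\sup_k\Sigma_i^{(k)}/r_i^{(k)}<\infty$.

*Remark 3.3 (Geometric Growth).* Condition (P2) is what we mean by geometric growth. Under (P1), it holds if $r_i^{(k+N)}\ge\eta\,r_i^{(k)}$ for some $i$, $N$ and $\eta>1$ and all $k$. The remaining penalties may stay bounded.

## 4. Augmented Lagrangian with Individual Penalties

As in [1], we use the augmented Lagrangian and the update maps

$$L(x,\lambda,r):=f(x)+\sum_{i=1}^m\Big(\frac{r_i}{2}\,d_{C_i}(T_ix+\lambda_i/r_i)^2-\frac{\|\lambda_i\|^2}{2r_i}\Big),$$

$$\Lambda_i(x,\lambda,r):=r_i\big(T_ix+\lambda_i/r_i-\mathbf P_{C_i}(T_ix+\lambda_i/r_i)\big).$$

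The $i$-th penalty term is convex and differentiable in $x$, with derivative $T_i^*\Lambda_i(x,\lambda,r)$.

> **Algorithm 4.1** (Multi-Penalty Method of Multipliers)
>
> **Input:** $\lambda^{(0)}\in Z$ and positive penalties $r_i^{(k)}$.
>
> **for** $k=1,2,\dots$ **do**
> 1. Compute an approximate minimizer $x^{(k)}\in\operatorname{dom}f$ of $L(\cdot,\lambda^{(k-1)},r^{(k)})$.
> 2. Set $\lambda_i^{(k)}=\Lambda_i(x^{(k)},\lambda^{(k-1)},r^{(k)})$ for $i=1,\dots,m$.

Our multiplier index is one less than that of [1]. A run is *exact* if every $x^{(k)}$ is a minimizer. In general, we measure the error by

$$\varepsilon^{(k)}:=f(x^{(k)})+\sum_i(\lambda_i^{(k)},T_ix^{(k)})-\inf_{x\in X}\Big\{f(x)+\sum_i(\lambda_i^{(k)},T_ix)\Big\}.$$

The first-order condition for the subproblem shows that $\varepsilon^{(k)}=0$ in an exact run.

**4.1. The Dual Iteration.** The next result is Rockafellar's observation [13], written for several penalties.

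PROPOSITION 4.2. *Let (C1) hold and let $\varepsilon^{(k)}<\infty$. Then the vector $s$ with components $s_i=(\lambda_i^{(k-1)}-\lambda_i^{(k)})/r_i^{(k)}$ belongs to $\partial_{\varepsilon^{(k)}}\Phi(\lambda^{(k)})$.*

*Proof.* Let $c_i=\mathbf P_{C_i}(T_ix^{(k)}+\lambda_i^{(k-1)}/r_i^{(k)})$. Then $s_i=c_i-T_ix^{(k)}$ and $\lambda_i^{(k)}\in N_{C_i}(c_i)$. Hence $\Phi(\lambda^{(k)})=-f(x^{(k)})+(\lambda^{(k)},s)+\varepsilon^{(k)}$. By the definition of $\Phi$, we also have $\Phi(\mu)\ge-f(x^{(k)})+(\mu,s)$ for every $\mu\in Z$. Subtracting proves the claim. ∎

## 5. Convergence Theory

**5.1. Dual Convergence.** We begin with a result for general variable metrics. With $\alpha_k=0$, its metric condition is that of [4].

PROPOSITION 5.1. *Let $\Phi$ be a proper, convex, lower semicontinuous function on a Hilbert space that attains its minimum. Let $\rho_k>0$ satisfy $\Sigma_k:=\rho_1+\dots+\rho_k\to\infty$. Let $M_k$ and $W_k$ be bounded self-adjoint operators such that*

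$$\gamma I\preceq W_k,\qquad W_k\preceq e^{\beta_k}W_{k-1}\ \ (k\ge2),\qquad e^{-\alpha_k}W_k\preceq M_k\preceq e^{\alpha_k}W_k,$$

*where $\gamma>0$, $\alpha_k,\beta_k\ge0$, and*

$$\sum_k\beta_k<\infty,\qquad \bar\alpha:=\sup_k\alpha_k<\infty,\qquad \sum_k\frac{\rho_k}{\Sigma_k}\alpha_k^2<\infty.$$

*Suppose that $\rho_k^{-1}M_k(y_{k-1}-y_k)\in\partial_{\varepsilon_k}\Phi(y_k)$ for $k\ge1$, with $\sum_k\Sigma_k\varepsilon_k<\infty$. Then $y_k$ converges weakly to a minimizer, and $\Phi(y_k)-\min\Phi=O(1/\Sigma_k)$.*

*If all $\varepsilon_k$ vanish, then $\|y_k-\bar y\|\le K\|y_0-\bar y\|$ for every minimizer $\bar y$. The constant $K$ depends only on $\gamma$, $\|W_1\|$ and the sequences $\rho_k$, $\alpha_k$, $\beta_k$.*

*Proof.* Fix a minimizer $\bar y$ and set

$$z_k=y_k-\bar y,\qquad \Delta_k=y_{k-1}-y_k,\qquad h_k=\Phi(y_k)-\Phi(\bar y),\qquad E_k=\tfrac12\|z_k\|_{W_k}^2+\Sigma_kh_k.$$

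Testing the subgradient inequality at $\bar y$ and, for $k\ge2$, at $y_{k-1}$ gives

$$\rho_kh_k\le(\Delta_k,z_k)_{M_k}+\rho_k\varepsilon_k,\qquad h_{k-1}-h_k\ge\rho_k^{-1}\|\Delta_k\|_{M_k}^2-\varepsilon_k. \tag{5.1}$$

We combine (5.1) with the identities

$$\Sigma_kh_k-\Sigma_{k-1}h_{k-1}=\rho_kh_k-\Sigma_{k-1}(h_{k-1}-h_k),$$

$$\tfrac12\|z_k\|_{W_k}^2-\tfrac12\|z_{k-1}\|_{W_k}^2=-(\Delta_k,z_k)_{W_k}-\tfrac12\|\Delta_k\|_{W_k}^2.$$

Since $\|z_{k-1}\|^2_{W_k}\le e^{\beta_k}\|z_{k-1}\|^2_{W_{k-1}}$, we obtain

$$E_k-e^{\beta_k}E_{k-1}\le((M_k-W_k)\Delta_k,z_k)-\frac{e^{-\bar\alpha}\Sigma_k}{2\rho_k}\|\Delta_k\|_{W_k}^2+\Sigma_k\varepsilon_k.$$

The first term on the right is at most $e^{\bar\alpha}\alpha_k\|\Delta_k\|_{W_k}\|z_k\|_{W_k}$. Maximizing over $\|\Delta_k\|_{W_k}$ yields

$$(1-\gamma_k)E_k\le e^{\beta_k}E_{k-1}+\Sigma_k\varepsilon_k,\qquad\gamma_k:=e^{3\bar\alpha}\frac{\rho_k}{\Sigma_k}\alpha_k^2. \tag{5.2}$$

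Choose $k_1\ge1$ such that $\gamma_k\le1/2$ for $k>k_1$. Since $\gamma_k$, $\beta_k$ and $\Sigma_k\varepsilon_k$ are summable, $E_k$ converges [3, L. 5.31]. Thus $\{y_k\}$ is bounded and $h_k=O(1/\Sigma_k)$. By weak lower semicontinuity, every weak accumulation point is a minimizer.

The operators $\exp(-\sum_{j=2}^k\beta_j)W_k$ are positive and nonincreasing. Hence $W_k$ converges pointwise to an operator $W\succeq\gamma I$. Let $\bar y$ and $\bar y'$ be weak accumulation points. Subtracting the two corresponding sequences $E_k$ shows that $(y_k,W_k(\bar y-\bar y'))$ converges. Its limit equals both $(\bar y,W(\bar y-\bar y'))$ and $(\bar y',W(\bar y-\bar y'))$, so $\bar y=\bar y'$.

Finally, let all $\varepsilon_k$ vanish. The first inequality in (5.1) gives $\|z_k\|_{M_k}\le\|z_{k-1}\|_{M_k}$ and $\rho_kh_k\le\|z_{k-1}\|_{M_k}^2$. This bounds $E_1,\dots,E_{k_1}$ by a fixed multiple of $\|z_0\|^2$, and (5.2) extends the bound to all $k$. ∎

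THEOREM 5.2. *Let the problem be admissible and let $\Sigma_1^{(k)}\to\infty$. Suppose that, for every $i$,*

$$\log\frac{r_i^{(k)}}{r_1^{(k)}}=b_i^{(k)}+e_i^{(k)},\qquad b_i\in BV,\qquad\sup_k|e_i^{(k)}|<\infty,\qquad\sum_k\frac{r_1^{(k)}}{\Sigma_1^{(k)}}\big(e_i^{(k)}\big)^2<\infty. \tag{5.3}$$

*If $\sum_k\Sigma_1^{(k)}\varepsilon^{(k)}<\infty$, then $\lambda^{(k)}$ converges weakly to a multiplier. Exact runs satisfy*

$$\|\lambda^{(k)}-\bar\lambda\|\le K\|\lambda^{(0)}-\bar\lambda\|\qquad\text{for all }k\text{ and all }\bar\lambda\in S, \tag{5.4}$$

*where $K$ depends only on the penalties. Condition (1.2) implies (5.3).*

*Proof.* Let $\rho_k=r_1^{(k)}$. Let $M_k$ and $W_k$ act on $Z_i$ as multiplication by $r_1^{(k)}/r_i^{(k)}$ and by $\exp(-b_i^{(k)})$, respectively. Propositions 4.2 and 5.1 then apply with $\alpha_k=\max_i|e_i^{(k)}|$ and $\beta_k=\max_i|b_i^{(k)}-b_i^{(k-1)}|$. The last assertion holds because $r_1^{(k)}\le\Sigma_1^{(k)}$. ∎

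**5.2. Divergence for Unbounded Ratios.** If the accumulated penalties drift apart, a linear-quadratic example suffices.

PROPOSITION 5.3. *Let $m=2$ and $\sup_k\Sigma_2^{(k)}/\Sigma_1^{(k)}=\infty$. Set $X=Z_1=Z_2=\ell^2$, $f=\frac12\|\cdot\|^2$ and $C_1=C_2=\{0\}$. There are bounded diagonal operators $T_1,T_2$ and an initial multiplier for which $0\in S$ and the exact run has unbounded multipliers.*

*Proof.* Choose $k_n$ such that the numbers $A_{i,n}:=\Sigma_i^{(k_n)}$ satisfy $A_{2,n}\ge n^4A_{1,n}$. Let $T_i$ have the diagonal entries $A_{i,n}^{-1/2}$, which are bounded because $A_{i,n}\ge r_i^{(1)}$. Clearly $\Phi\ge0=\Phi(0)$.

Take $\lambda_1^{(0)}=(-1/n)_n$ and $\lambda_2^{(0)}=0$, and put $x^{(0)}=-T_1\lambda_1^{(0)}$. The iteration reads

$$x^{(k)}=-T_1\lambda_1^{(k)}-T_2\lambda_2^{(k)},\qquad\lambda_i^{(k)}=\lambda_i^{(k-1)}+r_i^{(k)}T_ix^{(k)}.$$

Its $n$-th coordinate therefore satisfies

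$$\big(1+r_1^{(k)}/A_{1,n}+r_2^{(k)}/A_{2,n}\big)x_n^{(k)}=x_n^{(k-1)}.$$

For $k\le k_n$, the product of the first $k$ factors is at most $e^2$, so $x_n^{(k)}\ge e^{-2}n^{-1}A_{1,n}^{-1/2}$. Consequently,

$$\lambda_{2,n}^{(k_n)}=A_{2,n}^{-1/2}\sum_{k\le k_n}r_2^{(k)}x_n^{(k)}\ge e^{-2}n^{-1}(A_{2,n}/A_{1,n})^{1/2}\ge e^{-2}n. \qquad ∎$$

**5.3. Divergence for Bounded Ratios.** The construction has two parts. We first find a path in $\mathbb R^2$ that preserves the current weighted norm at each step and still escapes to infinity. It does so by moving mass between the two coordinates at times when the weights are favorable. We then lift this path to a Hilbert space, where it becomes a sequence of exact proximal steps.

LEMMA 5.4. *Let $\kappa_k\in(0,1]$ with $\{\kappa_k\}\notin\ell^2+BV$, and let $0<\delta\le1/2$. There is a sequence $\{p_k\}_{k\ge0}$ with $p_0=0$, $|p_k|\le1/2$ and $\sum_k(p_k-p_{k-1})^2\le\delta^2$ such that*

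$$Q_k:=2+\sum_{j=1}^k\kappa_j(p_j-p_{j-1}) \tag{5.5}$$

*satisfies $Q_k\ge1$ for all $k$ and $Q_k\to\infty$.*

*Proof.* Write $p_k'=p_k-p_{k-1}$. Fix $n\ge0$ and $0<\delta'\le1/2$. We claim that some finitely supported $p$, vanishing for $k\le n$, satisfies

$$\|p\|_\infty\le\delta',\qquad\|p'\|_2\le\delta',\qquad\Big|\sum_k\kappa_kp_k'\Big|\ge1.$$

Otherwise, $(p,p')\mapsto\sum_k\kappa_kp_k'$ is a bounded functional on the subspace of $c_0\times\ell^2$ formed by the pairs $(p,p')$ with $p$ finitely supported and vanishing for $k\le n$. By the Hahn–Banach theorem, it equals $\sum_k\beta_kp_k+\sum_ke_kp_k'$ for some $\beta\in\ell^1$ and $e\in\ell^2$. Testing with the $k$-th unit vector gives

$$(\kappa_k-e_k)-(\kappa_{k+1}-e_{k+1})=\beta_k\qquad(k>n).$$

Hence $\kappa-e\in BV$, a contradiction.

Let $l$ be the first index with $|\sum_{k\le l}\kappa_kp_k'|\ge1$. After a change of sign we may assume that this sum is positive. Redefine $p_k=0$ for $k>l$. The modified sequence has $\|p'\|_2\le2\delta'$. All its partial sums exceed $-1$, and its total sum is at least $1-\delta'\ge1/2$.

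Choose such pieces successively with $\delta'=2^{-\nu-1}\delta$ for $\nu=1,2,\dots$, each starting after the previous one has returned to zero. Their sum satisfies the stated bounds, and $Q_k\ge1+\nu/2$ once $\nu\ge0$ pieces are complete. ∎

Let $\mathcal H:=L^2(\mathbb R)\times L^2(\mathbb R)$. A diagonal matrix $M_k=\operatorname{diag}(M_{k,1},M_{k,2})$ acts both on $\mathbb R^2$ and on $\mathcal H$. The next lemma is the central step.

LEMMA 5.5. *For $0<\theta<1$ and $\Gamma\ge1$ there is $\epsilon\in(0,1)$ with the following property. Suppose that $M_k$, $\omega_k>0$, $w_k>0$ for $k\ge1$, and $a_k\in(0,\infty)^2$ for $k\ge0$, satisfy, for $i=1,2$ and $k\ge1$,*

$$\omega_k\le M_{k,i}\le\Gamma\omega_k,\qquad\omega_{k+1}\le\theta^4\omega_k, \tag{5.6}$$

$$\theta w_k\le w_{k+1}\le w_k/\theta,\qquad\sum_kw_k^2\le\epsilon^2, \tag{5.7}$$

$$|a_k|_{M_k}=|a_{k-1}|_{M_k},\qquad|\log(a_{k,i}/a_{k-1,i})|\le\epsilon w_k. \tag{5.8}$$

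*Then there are $y_0,y_1,\ldots\in\mathcal H$ and a closed convex set $D\subset\mathcal H$ containing $0$ such that, for $k\ge1$,*

$$s_k:=M_k(y_{k-1}-y_k)\in D,\qquad y_k\in N_D(s_k), \tag{5.9}$$

$$\|y_k\|\asymp|a_k|,\qquad\|y_k-y_{k-1}\|\asymp w_k|a_k|. \tag{5.10}$$

*Proof.* Throughout, $C$ denotes constants that depend only on $\theta$ and $\Gamma$, and $\epsilon$ is taken small in terms of them. Note that $w_k\le\epsilon$.

*Step 1: A convex profile on the line.* Define

$$\mu_k=|a_k|_{M_k}^2,\qquad\sigma_k=w_k\omega_k|a_k|^2,\qquad v_k=\sigma_k/\mu_k,\qquad t_0=0,\qquad t_k=t_{k-1}+v_k.$$

By (5.6)–(5.8),

$$w_k/\Gamma\le v_k\le w_k,\qquad\sigma_{k+1}\le\theta^3e^{2\epsilon^2}\sigma_k\le\theta^2\sigma_k.$$

For $k\ge1$, set

$$h_k=\sum_{l>k}\tfrac12(\sigma_{l-1}+\sigma_l)v_l,\qquad c_k=h_k/\sigma_k.$$

Then

$$0<c_k\le w_k\sum_{n\ge1}\theta^{2(n-1)}\theta^{-n}=\frac{w_k}{\theta(1-\theta)}.$$

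For distinct $j,k\ge1$, put $d=t_j-t_k$. Since $|d|\ge\min\{v_k,v_{k+1}\}\ge\theta w_k/\Gamma$, we have

$$c_k\le K_1|d|,\qquad K_1:=\frac{\Gamma}{\theta^2(1-\theta)}. \tag{5.11}$$

Let $\delta=(1-\theta^2)/2$. The average $\frac12(\sigma_{l-1}+\sigma_l)$ is at most $(1-\delta)\sigma_k$ for $l>k$, and it is at least $(1+\delta)\sigma_k$ for $2\le l\le k$. Summing between $j$ and $k$ gives

$$h_j\ge\sigma_k\big(c_k-d+\delta|d|\big). \tag{5.12}$$

*Step 2: The lifted points.* Let $G(t)\in L^2(\mathbb R)$ be the function $\xi\mapsto(2/\pi)^{1/4}e^{-(\xi-t)^2}$. Then $(G(t),G(t'))=e^{-(t-t')^2/2}$. Define

$$y_k=\phi_k\big(a_{k,1}G(t_k),\,a_{k,2}G(t_k)\big),$$

where $\phi_0=1$ and

$$\phi_k=\phi_{k-1}\frac{(a_{k-1},a_k)_{M_k}}{\mu_k}\,e^{-v_k^2/2-v_kc_k}. \tag{5.13}$$

By (5.8),

$$\frac{(a_{k-1},a_k)_{M_k}}{\mu_k}=1-\frac{|a_k-a_{k-1}|_{M_k}^2}{2\mu_k}\in[1-2\epsilon^2w_k^2,\,1].$$

Therefore $0\le\log(\phi_{k-1}/\phi_k)\le Cw_k^2$, and (5.7) yields

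$$e^{-C\epsilon^2}\le\phi_k\le1. \tag{5.14}$$

This proves the first relation in (5.10). The upper bound in the second follows from $\|G(t_k)-G(t_{k-1})\|\le v_k$ and $|\phi_ka_k-\phi_{k-1}a_{k-1}|\le Cw_k|a_k|$. For the lower bound, note that $y_{k-1}$ lies in the plane $\mathbb RG(t_{k-1})\times\mathbb RG(t_{k-1})$. The distance from $y_k$ to this plane is $\phi_k|a_k|(1-e^{-v_k^2})^{1/2}\ge\phi_k|a_k|v_k/2$.

*Step 3: The inner products.* Let $j,k\ge1$ and $d=t_j-t_k$. Since $t_j-t_{k-1}=d+v_k$, formula (5.13) gives

$$(s_k,y_j)=\phi_j\phi_k\,e^{-d^2/2}\,(a_k,a_j)_{M_k}\big(\chi\,e^{v_k(c_k-d)}-1\big), \tag{5.15}$$

where

$$\chi=\frac{(a_{k-1},a_j)_{M_k}\,\mu_k}{(a_{k-1},a_k)_{M_k}\,(a_k,a_j)_{M_k}}.$$

For $j=k$ we have $\chi=1$ and $d=0$. Hence

$$(s_j,y_j)=\phi_j^2\mu_j(e^{v_jc_j}-1)\ge e^{-C\epsilon^2}h_j>0. \tag{5.16}$$

Now let $j\ne k$. Let $\mathbb E$ be the average over $i\in\{1,2\}$ with the weights $M_{k,i}a_{k,i}^2/\mu_k$, and set

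$$\zeta_i=\log(a_{k-1,i}/a_{k,i}),\qquad\zeta_i'=\log(a_{j,i}/a_{k,i}).$$

By (5.8) and $w_l\le\Gamma v_l$, we have $|\zeta_i|\le\epsilon\Gamma v_k$ and $|\zeta_i'|\le\epsilon\Gamma|d|$. In particular,

$$(a_k,a_j)_{M_k}=\mu_k\,\mathbb Ee^{\zeta'}\le\mu_ke^{\epsilon\Gamma|d|}.$$

With $F(\tau,\tau')=\log\mathbb Ee^{\tau\zeta+\tau'\zeta'}$, we can write

$$\log\chi=F(1,1)-F(1,0)-F(0,1)+F(0,0).$$

The mixed derivative of $F$ is the covariance of $\zeta$ and $\zeta'$ under a probability measure. Its modulus is thus at most $\max_i|\zeta_i|\max_i|\zeta'_i|$. Integrating over the unit square gives

$$|\log\chi|\le\epsilon^2\Gamma^2v_k|d|. \tag{5.17}$$

*Step 4: The normal cone inequality.* We claim that

$$(s_k,y_j)\le(s_j,y_j)\qquad\text{for all }j,k\ge1. \tag{5.18}$$

Let $j\ne k$ and $u=c_k-d+\epsilon^2\Gamma^2|d|$. If $u\le0$, then (5.15) and (5.17) give $(s_k,y_j)\le0$, and (5.18) follows from (5.16).

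Suppose that $u>0$. By (5.11), $u\le(K_1+2)|d|$. Using $e^{v_ku}-1\le v_ku\,e^{v_ku}$, $v_k\le\epsilon$ and $\mu_kv_k=\sigma_k$, we obtain

$$(s_k,y_j)\le\sigma_ku\,\exp\!\big(-\tfrac12d^2+\epsilon(\Gamma+K_1+2)|d|\big)\le e^{C\epsilon^2}\sigma_ku.$$

On the other hand, if $\epsilon^2\Gamma^2\le\delta/2$, then (5.12) gives

$$h_j\ge\sigma_k\big(u+\tfrac\delta2|d|\big)\ge\Big(1+\frac{\delta}{2(K_1+2)}\Big)\sigma_ku.$$

The factor in parentheses exceeds one and does not depend on $\epsilon$. Together with (5.16), these two estimates prove (5.18) for small $\epsilon$.

Let $D$ be the closed convex hull of $\{0,s_1,s_2,\dots\}$. By (5.16) and (5.18), the functional $(\cdot,y_j)$ attains its maximum over $D$ at $s_j$. This is (5.9). ∎

We now turn these points into multipliers. Let $B=\operatorname{diag}(1,\tfrac12)$ on $\mathcal H$ and consider the feasibility problem

$$\min_{x\in\mathcal H}\ 0\quad\text{subject to}\quad x\in D,\qquad Bx=0. \tag{5.19}$$

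Since $0\in D$, we have $\Phi\ge0=\Phi(0)$, so the problem is admissible. Its subproblems are strongly convex. We associate with the two penalties the quantities

$$M_k:=\frac{1}{r_1^{(k)}}I+\frac1{r_2^{(k)}}B^{-2},\qquad\kappa_k:=\frac{M_{k,1}}{M_{k,2}}=\frac{1+r_1^{(k)}/r_2^{(k)}}{1+4r_1^{(k)}/r_2^{(k)}}. \tag{5.20}$$

LEMMA 5.6. *Let $\{y_k\}$ and $D$ satisfy (5.9) with $M_k$ as in (5.20). The exact run on (5.19) that starts from $\lambda^{(0)}=(y_0,-B^{-1}y_0)$ is*

$$\lambda^{(k)}=(y_k,-B^{-1}y_k),\qquad x^{(k)}=B^{-2}(y_{k-1}-y_k)/r_2^{(k)}.$$

*Proof.* Assume the formula for $\lambda^{(k-1)}$, and evaluate the update maps at the stated point $x^{(k)}$. First,

$$\Lambda_2=\lambda_2^{(k-1)}+r_2^{(k)}Bx^{(k)}=-B^{-1}y_k.$$

Second, $x^{(k)}+y_{k-1}/r_1^{(k)}=s_k+y_k/r_1^{(k)}$. By (5.9), the projection of this point onto $D$ is $s_k$, so $\Lambda_1=y_k$. The gradient of the augmented Lagrangian at $x^{(k)}$ is $\Lambda_1+B\Lambda_2=0$. Hence $x^{(k)}$ is its unique minimizer. ∎

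PROPOSITION 5.7. *Let $m=2$. Suppose that $1/r_1^{(k)}\asymp1/r_2^{(k)}\asymp\omega_k$, where $0<\omega_{k+1}\le q\omega_k$ for some $q<1$. If $\{\log(r_1^{(k)}/r_2^{(k)})\}\notin\ell^2+BV$, then there are a set $D$ and an initial multiplier for which the exact run on (5.19) satisfies $\|\lambda^{(k)}\|\to\infty$.*

*Proof.* After multiplying $\omega_k$ by a constant, (5.6) holds with $\theta=q^{1/4}$ and some $\Gamma$. Let $\epsilon$ be given by Lemma 5.5.

The numbers $\kappa_k$ lie in a compact subinterval of $(\frac14,1)$. On this interval, $\log(r_1^{(k)}/r_2^{(k)})=\log\frac{1-\kappa_k}{4\kappa_k-1}$ is a Lipschitz function of $\kappa_k$. Hence $\{\kappa_k\}\notin\ell^2+BV$. Take $p_k$ and $Q_k$ from Lemma 5.4 and set

$$a_k=\big(\sqrt{1-p_k},\ \sqrt{Q_k}\big). \tag{5.21}$$

By (5.5) and (5.20), $|a_k|_{M_k}=|a_{k-1}|_{M_k}$. Since $1-p_k\ge\frac12$, $Q_k\ge1$ and $\kappa_k\le1$, we also have

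$$|\log(a_{k,i}/a_{k-1,i})|\le|p_k-p_{k-1}|. \tag{5.22}$$

Define

$$w_k=\epsilon^{-1}\sum_{j\ge1}\theta^{|k-j|}|p_j-p_{j-1}|.$$

Then (5.8) and the first condition in (5.7) hold. Young's convolution inequality gives $\|w\|_2\le\epsilon^{-1}\frac{1+\theta}{1-\theta}\,\delta$, where $\delta$ is the parameter of Lemma 5.4. For small $\delta$ this is at most $\epsilon$. Lemmas 5.5 and 5.6 now yield a run with $\|\lambda_1^{(k)}\|\asymp|a_k|\to\infty$. ∎

**5.4. Characterization of Dual Convergence.** We can now prove the main result.

THEOREM 5.8. *Let $m\ge2$, and let the penalties satisfy (P1) and (P2). The following statements are equivalent.*

(a) *Condition (1.2) holds.*

(b) *On every admissible problem, the multipliers of every exact run converge weakly to an element of $S$.*

(c) *On every admissible problem, the multipliers of every exact run are bounded.*

(d) *There is one constant $K$ such that (5.4) holds for all exact runs on all admissible problems with finite-dimensional $X$ and $Z$.*

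*If (a) fails, then (c) already fails for a problem in separable Hilbert spaces with $f=0$ or $f=\frac12\|\cdot\|^2$, strongly convex subproblems, and $0\in S$.*

*Proof.* Theorem 5.2 shows that (a) implies (b) and (d). Statement (b) implies (c) because weakly convergent sequences are bounded. Suppose that (a) fails. Our examples use two of the constraints, and we make the others trivial by taking $Z_i=\{0\}$.

If some ratio $\Sigma_i^{(k)}/\Sigma_j^{(k)}$ is unbounded, Proposition 5.3 disproves (c). Restricting that example to its first $n$ coordinates, for $n=1,2,\dots$, disproves (d).

Otherwise, all these ratios are bounded by some $K_2$. Let $i_0$ be the index in (P2). Then $\Sigma_{i_0}^{(k-1)}\le q\Sigma_{i_0}^{(k)}$ for some $q<1$. Choose $N$ with $K_2^2q^N\le\frac12$. For every $i$ and $k>N$,

$$\Sigma_i^{(k-N)}\le K_2q^N\Sigma_{i_0}^{(k)}\le\tfrac12\Sigma_i^{(k)}.$$

By (P1), it follows that $\Sigma_i^{(k)}\le2Nr_i^{(k)}$. Hence $r_i^{(k)}\asymp\Sigma_{i_0}^{(k)}$ for every $i$. Proposition 5.7, applied with $\omega_k=1/\Sigma_{i_0}^{(k)}$ to a pair of indices that violates (1.2), disproves (c).

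To disprove (d), let $V_n$ be the span of $G(t_0),\dots,G(t_n)$. Replace $\mathcal H$ by $V_n\times V_n$ and $D$ by the convex hull of $\{0,s_1,\dots,s_n\}$. The initial multiplier and the first $n$ iterates are unchanged, while $\|\lambda^{(n)}\|\to\infty$. ∎

COROLLARY 5.9. *In the setting of Theorem 5.8, suppose that $r_i^{(k+1)}\in\{r_i^{(k)},\eta r_i^{(k)}\}$ for a common factor $\eta>1$. Then (b), (c) and (d) each hold if and only if, from some iteration on, every increase is applied to all penalties at once.*

*Proof.* The increments of the log-ratios belong to $\{0,\pm\log\eta\}$. A sequence with such increments lies in $\ell^2+BV$ exactly when it is eventually constant. ∎

*Remark 5.10 (The Critical Exponent).* Let $r_1^{(k)}=4^k$ and $r_2^{(k)}=4^k\exp(\frac12(-1)^kk^{-p})$ with $p\ge0$. The summability conditions of [4, 11] require $p>1$. By Theorem 5.8, weak convergence holds on all admissible problems exactly when $p>\frac12$.

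*Remark 5.11 (Assumption (P2)).* The growth assumption cannot be dropped from Theorem 5.8. Let $r_1^{(k)}=2^n$ for $4^n\le k<4^{n+1}$, and let $r_2$ follow one iteration later. The ratio equals $2$ at $k=4^n$, $n\ge1$, and equals $1$ otherwise, so (1.2) fails. However, $r_1^{(k)}/\Sigma_1^{(k)}=O(4^{-n})$ at these iterations, so (5.3) holds and the multipliers converge weakly. We do not have a necessary and sufficient condition for schedules that violate (P2).

## 6. Application to ALESQP

So far the penalties were fixed before the problem was chosen. In ALESQP they are produced by the iteration, through a rule adapted from [5]. We show that this feedback does not prevent divergence.

We use the update parameters of [1, §8], namely $\eta_i=5$, $\theta_i=0.1$, $\alpha_i=0.1$, $\beta_i=0.9$, $\tau_i^{(0)}=1$, $\nu_i=10^6$ and $\gamma_i=0.49$. We disable the safeguard by setting $K_0=\infty$, solve the subproblems exactly, and ignore the stopping test. For penalties of size at least $10$, the rule of [1, Alg. 4.1] then reads as follows.

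- In the $l$-th consecutive iteration in which constraint $i$ has the penalty $r$, the norm of its proposed multiplier change is compared with $r^{0.9(2-l)}$. The first three thresholds are thus $r^{0.9}$, $1$ and $r^{-0.9}$.
- If the norm exceeds the threshold, the penalty becomes $5r$.
- The proposed multiplier is accepted if its norm is at most $10^6(r_i^{(k+1)})^{0.49}$.

THEOREM 6.1. *For every sufficiently large $R$ there is a convex problem with two penalized constraints and the following properties. It has $f=0$, a linear equality constraint $g$ and $T=I$. It satisfies assumptions (A0)–(A4) of [1], and zero is both a solution and a multiplier. For suitable initial multipliers and $r_1^{(1)}=r_2^{(1)}=R$, the above iteration accepts every multiplier update and satisfies*

$$r_2^{(k)}/r_1^{(k)}\in\{1,5\},\qquad x^{(k)}\to0,\qquad\|\lambda_i^{(k)}\|\asymp k^{1/6}\quad(i=1,2).$$

*Proof.* We construct a run of Algorithm 4.1 with the penalties

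$$r_1^{(k)}=R\,5^{\lfloor(k-1)/3\rfloor},\qquad r_2^{(k)}=R\,5^{\lfloor(k+1)/3\rfloor}, \tag{6.1}$$

and then verify that the rule reproduces them.

First let $R=1$. Condition (5.6) holds with $\omega_k\asymp5^{-k/3}$ and $\theta=5^{-1/12}$. By (5.20), $\kappa_k=2/5$ for $k\equiv1\pmod 3$, and $\kappa_k=2/3$ otherwise. Take $w_k=\delta_1(k+k_0)^{-2/3}$, with $k_0$ large and $\delta_1$ small enough for (5.7).

Set $p_{3n}=\delta_2n^{-2/3}$ for $n\ge1$ and $p_k=0$ otherwise, and define $Q_k$ and $a_k$ by (5.5) and (5.21). Steps $3n$ and $3n+1$ together raise $Q_k$ by $\frac4{15}\delta_2n^{-2/3}$. Hence $Q_k\ge2$ and $|a_k|\asymp k^{1/6}$. For small $\delta_2$, (5.22) gives (5.8). Lemmas 5.5 and 5.6 then produce a run on (5.19) with

$$\|\lambda_i^{(k)}\|\asymp k^{1/6},\qquad\|\lambda_i^{(k)}-\lambda_i^{(k-1)}\|\asymp k^{-1/2},\qquad x^{(k)}\to0.$$

Multiplying all $y_k$ and $D$ by one small constant preserves (5.9). We may therefore assume that, for some $c>0$,

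$$c\,k^{-1/2}\le\|\lambda_i^{(k)}-\lambda_i^{(k-1)}\|\le1. \tag{6.2}$$

For general $R$, replace $D$ by $D/R$. The multipliers are unchanged.

Next, append a scalar variable $\xi$ and include $\xi=0$ in the second constraint, with initial multiplier $2R$. The first iteration sets this multiplier to zero, where it remains. The only effect on the rule is that the second constraint fails its test at $k=1$, because $2R>R^{0.9}$.

Choose $R\ge10$ so large that, for $i=1,2$ and all $k\ge1$,

$$\big(r_i^{(k)}\big)^{-0.9}<c\,k^{-1/2},\qquad\|\lambda_i^{(k)}\|\le10^6\big(r_i^{(k)}\big)^{0.49}.$$

This is possible because the penalties in (6.1) grow geometrically. Every multiplier update is then accepted. By (6.2), apart from the failure just noted, each constraint passes its first two tests at a given penalty and fails the third. By induction on $k$, the first penalty increases after iterations $3,6,9,\dots$ and the second after iterations $1,4,7,\dots$. This is (6.1).

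It remains to put the problem in the form used in [1]. Take

$$x=(z,u,\xi)\in\mathcal H\times\mathcal H\times\mathbb R,\qquad g(x)=u-Bz,\qquad T=I,$$

$$C_1=\{x\mid z\in D/R\},\qquad C_2=\{x\mid u=0,\ \xi=0\}.$$

Eliminating $u$ gives the subproblems above. Assumptions (A0)–(A3) of [1] are immediate, and (A4) holds because $d_{C_1\cap C_2}^2=d_{C_1}^2+d_{C_2}^2$. ∎

*Remark 6.2 (The Safeguard).* For finite $K_0$, the penalty ratios of ALESQP are eventually constant. On admissible problems, Theorem 5.2 then gives weak convergence of the multipliers, provided that the subproblems are solved exactly and only finitely many updates are rejected. Theorem 6.1 shows that a bound on the ratios cannot replace the safeguard in this statement, whereas any rule that enforces (1.2) or (5.3) can. The set $D$ in our example is an abstract convex set. We make no claim about divergence for the particular pointwise constraints tested in [1].

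## REFERENCES

[1] H. Antil, D. P. Kouri, and D. Ridzal, *ALESQP: An augmented Lagrangian equality-constrained SQP method for optimization with general constraints*, SIAM J. Optim., 33 (2023), pp. 237–266. Statement numbers refer to the preprint version.

[2] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., 28 (1978), pp. 369–376.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[4] P. L. Combettes and B. C. Vũ, *Variable metric quasi-Fejér monotonicity*, Nonlinear Anal., 78 (2013), pp. 17–31.

[5] A. R. Conn, N. I. M. Gould, and P. L. Toint, *A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds*, SIAM J. Numer. Anal., 28 (1991), pp. 545–572.

[6] R. Gárciga Otero, A. N. Iusem, and B. F. Svaiter, *On the need for hybrid steps in hybrid proximal point methods*, Oper. Res. Lett., 29 (2001), pp. 217–220.

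[7] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.

[8] D. Han and B. He, *A new accuracy criterion for approximate proximal point algorithms*, J. Math. Anal. Appl., 263 (2001), pp. 343–354.

[9] B. Hermans, A. Themelis, and P. Patrinos, *QPALM: A proximal augmented Lagrangian method for nonconvex quadratic programs*, Math. Program. Comput., 14 (2022), pp. 497–541.

[10] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004), pp. 35–61.

[11] L. A. Parente, P. A. Lotito, and M. V. Solodov, *A class of inexact variable metric proximal point algorithms*, SIAM J. Optim., 19 (2008), pp. 240–260.

[12] M. J. D. Powell, *A method for nonlinear constraints in minimization problems*, in Optimization, R. Fletcher, ed., Academic Press, London, 1969, pp. 283–298.

[13] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

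[14] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.
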